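# Semi-Supervised Learning of Mixture Models: A Short Proof of the Limit Theorem on Compact Parameter Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of a theorem of Cozman, Cohen and Cirelo: when independent samples are labeled at random, maximum likelihood estimates approach the maximizers of a convex combination of the supervised and unsupervised objectives. We assume a compact parameter space, densities that are continuous in the parameter, and an integrable upper bound on the log-likelihood. The model may be incorrect. The proof combines one inequality, taken from Wald's consistency argument, with a bisection of the parameter space. It invokes no consistency theorem and no uniform law of large numbers.

## 1. Introduction

A generative classifier can be trained on labeled and unlabeled samples together, by maximizing the likelihood of everything observed. Cozman, Cohen and Cirelo (2003) explained why the unlabeled samples may make such a classifier worse. Their Theorem 1 says that, under regularity conditions, if each sample is labeled with probability $\lambda$, then the estimates converge to the maximizer of

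$$\lambda E[\log p(C,X|\theta)]+(1-\lambda)E[\log p(X|\theta)].$$

When the model is incorrect, this point can move with $\lambda$.

The original proof builds an auxiliary model with an extra class value, computes its expected log-likelihood, and appeals to the consistency theory of misspecified models (Berk, 1966; Huber, 1967; White, 1982). All the work of proving convergence lies in that appeal.

Here we prove the whole statement directly, assuming only compactness, continuity and an integrable upper bound on the log-likelihood. Suppose that the estimates return infinitely often to a closed set, with positive probability. Then the same is true of one of its halves. Repeated halving leads to a single nonrandom point, and the ordinary law of large numbers shows that this point is a maximizer. So the estimates must eventually leave any closed set that contains no maximizer.

Sections 2 and 3 give the assumptions and review earlier proofs. Section 4 contains the theorem, its proof, an example, and a comparison with those proofs. Section 5 applies the same argument to weighted likelihoods, under a two-sided bound.

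## 2. Labeled and Unlabeled Samples

Let $C$ be a class variable with finitely many values and $X$ a vector of observables. A generative model is a family of densities $p(c,x|\theta)$, $\theta\in\Theta$, with mixture marginals $p(x|\theta)=\sum_c p(c,x|\theta)$. Expectations refer to the true distribution, which need not belong to the family.

The samples come from independent, identically distributed triples $(R_i,C_i,X_i)$. The indicator $R_i$ is independent of $(C_i,X_i)$ and equals 1 with probability $\lambda\in[0,1]$. We always see $X_i$, and we see $C_i$ when $R_i=1$. Apart from a term that does not involve $\theta$, sample $i$ has log-likelihood

$$\ell_i(\theta)=\begin{cases}\log p(C_i,X_i|\theta)&\text{if }R_i=1,\\ \log p(X_i|\theta)&\text{if }R_i=0,\end{cases}\tag{1}$$

where $\log 0=-\infty$. We make three assumptions.

- **(A1)** $\Theta$ is a nonempty compact subset of Euclidean space.
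- **(A2)** $p(c,x|\theta)$ is measurable in $x$ and continuous in $\theta$.
- **(A3)** There is an integrable random variable $D$ such that $\ell_1(\theta)\le D$ for all $\theta$.

These are implied by the conditions of White (1982) that Cozman et al. adopt. Those conditions also require a lower bound, a unique maximizer, and two dominated derivatives.

A maximum likelihood estimate $\hat\theta_N$ is any maximizer of $\sum_{i=1}^N\ell_i(\theta)$ over $\Theta$. One exists by (A1) and (A2). Ties may be broken in any way, measurable or not, and "almost surely" means outside some event of probability zero.

Besides monotone convergence and the nested compact sets theorem, we use only the **strong law of large numbers**: if $W_1,W_2,\dots$ are independent and identically distributed with $E[\max(W_1,0)]<\infty$, then their averages converge almost surely to $E[W_1]\in[-\infty,\infty)$. The case $E[W_1]=-\infty$ follows from the integrable case by considering $\max(W_i,-m)$ and letting $m\to\infty$.

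## 3. How Much Theory Does the Limit Require?

Earlier proofs for semi-supervised learning rest on general convergence theorems. Cozman et al. (2003) use the consistency results mentioned above. Dillon, Balasubramanian and Lebanon (2010) write the likelihood with Bernoulli indicators, as we do in (1), and prove consistency for correct models by citing a uniform law of large numbers. The effects of modeling errors are studied further by Yang and Priebe (2011) and by Fox-Roberts and Rosten (2014).

The general theorems are commonly proved in one of two ways. The first establishes uniform convergence of the average log-likelihood, and then transfers convergence from functions to their maximizers (Jennrich, 1969; Newey & McFadden, 1994). Hess (1996) follows a related plan, with epi-convergence in place of uniform convergence.

The second, due to Wald (1949), is the closest to ours. It starts from a known maximizer. Around every other point it chooses a ball so small that the expected supremum of the log-likelihood over the ball is strictly below the optimal value. It covers the points away from the maximizer by finitely many such balls, and rules out each one by the strong law. Streamlined accounts are given by van der Vaart (1998, Theorem 5.14), Chafaï and Concordet (2007), and Chen (2017).

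We borrow Wald's two analytic ideas: bounding each term by its supremum over a set, and shrinking the set. Bisection is the classical device of Bolzano and Weierstrass. Our contribution is to combine them into a direct proof of the theorem.

## 4. Asymptotics by Bisection

**Theorem 1** (Cozman, Cohen and Cirelo, 2003). *Suppose that samples are labeled with probability $\lambda\in[0,1]$ as in Section 2, and that (A1)–(A3) hold. Let $\Theta^*_\lambda$ be the set of maximizers over $\Theta$ of*

$$Q_\lambda(\theta)=\lambda E[\log p(C,X|\theta)]+(1-\lambda)E[\log p(X|\theta)],\tag{2}$$

*where a term of weight zero is omitted. Then $\Theta^*_\lambda$ is nonempty, and the distance from $\hat\theta_N$ to $\Theta^*_\lambda$ tends to zero almost surely. In particular, if the maximizer $\theta^*_\lambda$ is unique, then $\hat\theta_N\to\theta^*_\lambda$ almost surely.*

*Proof.* Conditioning on $R_1$ gives $E[\ell_1(\theta)]=Q_\lambda(\theta)$. For a nonempty closed set $F\subseteq\Theta$, put $\ell_i(F)=\max_{t\in F}\ell_i(t)$. By continuity this is a supremum over a countable dense subset of $F$, so it is measurable. Also $\ell_1(F)\le D$.

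Call a closed set *transient* if, almost surely, it contains $\hat\theta_N$ for only finitely many $N$, and *recurrent* otherwise. We show that every recurrent set $F$ contains a maximizer.

Fix $\theta\in\Theta$. Whenever $\hat\theta_N\in F$,

$$\frac1N\sum_{i=1}^N\ell_i(\theta)\;\le\;\frac1N\sum_{i=1}^N\ell_i(\hat\theta_N)\;\le\;\frac1N\sum_{i=1}^N\ell_i(F).\tag{3}$$

The two outer averages converge almost surely to their expectations. As $F$ is recurrent, there is an outcome at which both do so and (3) holds infinitely often. Hence

$$Q_\lambda(\theta)\le E[\ell_1(F)]\qquad\text{for every $\theta$ and every recurrent $F$.}\tag{4}$$

A union of two transient sets is transient. So enclose $F$ in a box and halve it along each coordinate in turn, always keeping a closed half whose intersection with $F$ is recurrent. These intersections $F_1\supseteq F_2\supseteq\cdots$ are nonempty and compact, and they shrink to a point $\tau\in F$. By continuity, $\ell_1(F_k)$ decreases to $\ell_1(\tau)$. Now (4) and monotone convergence, applied to $D-\ell_1(F_k)$, give

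$$Q_\lambda(\theta)\le\lim_{k\to\infty}E[\ell_1(F_k)]=Q_\lambda(\tau)\qquad\text{for every }\theta.$$

Thus $\tau$ is a maximizer.

Since $\Theta$ is recurrent, $\Theta^*_\lambda$ is nonempty. For $m=1,2,\dots$, the points at distance at least $1/m$ from $\Theta^*_\lambda$ form a closed set with no maximizer. Each of these countably many sets is therefore transient, which proves the theorem. ∎

Cozman et al. also speak of estimates restricted to an open neighborhood of the limit. A maximizer over that neighborhood is a maximizer over its closure in $\Theta$, so this version follows by taking the closure as the parameter space.

We next recall the two consequences that they draw from the theorem.

**A correct model.** Suppose that the true density is $p(c,x|\theta^\circ)$ and that $Q_\lambda(\theta^\circ)$ is finite. Then $Q_\lambda(\theta^\circ)-Q_\lambda(\theta)$ is a convex combination of two Kullback–Leibler divergences, so $\theta^\circ$ is a maximizer. If $\lambda>0$ and distinct parameters give distinct joint distributions, it is the only one, and the estimates converge to it.

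**An incorrect model.** The two terms of (2) may now favor different parameters. If $\theta^*_\lambda$ is unique and the classification error $e(\theta)$ is continuous there, then $e(\hat\theta_N)\to e(\theta^*_\lambda)$ almost surely. Unlabeled data do asymptotic harm when this limit is larger than its value at $\lambda=1$.

**An example: degradation with one binary observable.** Take two equally likely classes $c'$ and $c''$, and let $X\in\{0,1\}$ satisfy $P(X=1|c')=1$ and $P(X=1|c'')=1/2$. The model wrongly fixes these conditional probabilities at $3/4$ and $1/4$, and estimates only the probability $\eta\in[0,1]$ of class $c'$. The assumptions hold with $D=0$. Up to an additive constant,

$$Q_\lambda(\eta)=\frac\lambda2\log\bigl(\eta(1-\eta)\bigr)+\frac{1-\lambda}4\bigl(3\log(1+2\eta)+\log(3-2\eta)\bigr).$$

This function is strictly concave, and

$$Q_\lambda'(1/2)=\frac{1-\lambda}2,\qquad Q_\lambda'(3/4)=\frac{4(1-6\lambda)}{15}.$$

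Its maximizer therefore lies in $[1/2,3/4)$ when $\lambda>1/6$, and in $(3/4,1]$ when $\lambda<1/6$.

For $1/4<\eta<3/4$, the plug-in classifier chooses $c'$ exactly when $X=1$, which is the Bayes rule. For $\eta>3/4$, it always chooses $c'$. By Theorem 1, the error converges almost surely to the Bayes error $1/4$ if $\lambda>1/6$, and to $1/2$ if $\lambda<1/6$.

**Discussion.** Compared with the original proof, ours dispenses with the auxiliary model and with the consistency theorem. Compared with a proof through a uniform law, it needs no lower bounds, no uniform approximation, no continuity of $Q_\lambda$, and no separate passage from functions to maximizers.

Compared with Wald's argument, it needs no maximizer given in advance, no strict gap, no choice of a ball at each point, and no finite subcover. One nested sequence of sets replaces these steps and yields existence along with convergence. This last saving is modest. Bisection is also a standard way to prove the covering theorem, so we claim a more economical arrangement of Wald's ingredients, not a new principle of consistency.

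## 5. Weighted Likelihoods in Practice

In applications the labeled set may stay fixed while the unlabeled set grows, or the two sets may be reweighted (Nigam et al., 2000). Random labeling describes neither situation, but the same proof handles both.

Take one independent sequence of copies of $(C,X)$ and one of copies of $X$. At stage $n$, use their first $N_l(n)$ and $N_u(n)$ terms respectively, where the counts are positive, nonrandom and nondecreasing. Let $L_{l,n}(\theta)$ and $L_{u,n}(\theta)$ be the two average log-likelihoods. Let $\hat\theta_n$ maximize

$$w_nL_{l,n}(\theta)+(1-w_n)L_{u,n}(\theta),$$

where $w_n\in[0,1]$ may depend on the data.

**Theorem 2.** *Assume (A1) and (A2), and suppose that $|\log p(C,X|\theta)|$ and $|\log p(X|\theta)|$ are bounded, for all $\theta$, by one integrable random variable. Suppose that $w_n$ converges almost surely to a constant $w$, that $N_l(n)\to\infty$ if $w>0$, and that $N_u(n)\to\infty$ if $w<1$. Then the distance from $\hat\theta_n$ to $\Theta^*_w$ tends to zero almost surely.*

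*Proof.* Write (3) with these weighted averages, again replacing each log-likelihood term on the right by its maximum over $F$. In the two outer expressions, an average whose count diverges tends almost surely to its expectation. An average whose count stays bounded is eventually constant and almost surely finite, and its weight tends to zero. Thus, for every $\theta$ and every recurrent $F$,

$$Q_w(\theta)\le wE\Bigl[\max_{t\in F}\log p(C,X|t)\Bigr]+(1-w)E\Bigl[\max_{t\in F}\log p(X|t)\Bigr].$$

Along the bisection, the right side decreases to $Q_w(\tau)$ by monotone convergence. So every recurrent set contains a maximizer, and we conclude as in Theorem 1. ∎

Ordinary maximum likelihood corresponds to $w_n=N_l/(N_l+N_u)$. Under the assumptions of Theorem 2, a fixed labeled set and a growing unlabeled set give $w=0$, and the estimates approach the set of unsupervised maximizers. Cozman et al. describe this regime informally. The theorem does not say which maximizer is selected when there are several, as happens when components can be permuted.

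## 6. Conclusion

For compact parameter spaces, continuous densities and log-likelihoods with an integrable upper bound, the limit theorem of semi-supervised learning follows from one fact: every recurrent closed set contains a maximizer. That fact requires only the scalar strong law, monotone convergence and bisection. We have not addressed asymptotic variances, which are separate from the theorem and call for further regularity, or the local maxima that algorithms such as EM may return.
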